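# The Peano Derivative and Noisy Gradient Descent for ℓ-stable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Peano derivative can replace the Hessian in three basic theorems of stochastic approximation. The function is locally Lipschitz on $\mathbb R^d$ and ℓ-stable at a stationary point. The steps are of order $n^{-\alpha}$, $1/2<\alpha<1$. The noise is additive, centred and i.i.d., with finite moments and a positive density of finite Fisher information.

If the noise covariance is scalar and the slope grows linearly away from the point, then the point attracts the iterates with positive probability exactly when the Peano optimality condition holds. Conditionally on convergence, the rescaled iterates then have a limit law exactly when the second-order Peano derivative exists, and this law is the Gibbs measure of that derivative. In high dimension, ℓ-stability cannot be weakened to a Hölder condition.

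For any covariance, we prove the Polyak–Juditsky theorem, on an event of positive probability, from a positive definite expansion of the function values with remainder of order greater than $1+1/\alpha$. No expansion of the gradient is needed.

*2020 Mathematics Subject Classification.* 49J52, 62L20, 60F05, 90C26.

*Key words and phrases.* ℓ-stable function, Peano derivative, Clarke subdifferential, stochastic approximation, saddle point, averaging.

## 1. Introduction and preliminaries

The class of $C^{1,1}$ functions has two pointwise generalizations: the ℓ-stable functions of D. Bednařík and K. Pastor [1], and the functions with a calm Clarke gradient of M. Sama [18]. K. Pastor [11] proved that they coincide for continuous functions on Banach spaces. He also compared the optimality conditions based on the Peano derivative with those based on the contingent derivative of the Clarke gradient.

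For a smooth function, the Hessian does more than test optimality. It tells us whether noisy gradient descent can converge to a point, how the iterates fluctuate around it, and how accurate their average is. We ask which derivative does this for an ℓ-stable function. The method evaluates only gradients, so one might expect the contingent derivative. We will see that it is the Peano derivative.

In what follows $f\colon\mathbb R^d\to\mathbb R$ is locally Lipschitz and $\partial f$ is its Clarke gradient. We write $|\cdot|$ for the Euclidean norm, $B(x;r)$ for a closed ball and $S$ for the unit sphere. Put
$$f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t}.$$
The function $f$ is *ℓ-stable at* $\bar x$ if $|f^\ell(x;h)-f^\ell(\bar x;h)|\le M|x-\bar x|$ for some $M$, all $h\in S$ and all $x$ near $\bar x$.

**Theorem 1.1.** [11, Theorem 2.2] *The function $f$ is ℓ-stable at $\bar x$ if and only if it has a strict derivative $f'_s(\bar x)$ and $|x^*-f_s'(\bar x)|\le M|x-\bar x|$ for some $M$, all $x$ near $\bar x$ and all $x^*\in\partial f(x)$.*

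Let $f'_s(\bar x)=0$. The lower Peano derivative is
$$f_P'^{\ell}(\bar x;h)=\liminf_{t\downarrow0}\frac{f(\bar x+th)-f(\bar x)}{t^2/2},$$
and we write $f_P''(\bar x;h)$ when the limit exists. The contingent derivative $D_c\partial f(\bar x,0)(h)$ consists of the limits of $x_j^*/t_j$, where $t_j\downarrow0$, $h_j\to h$ and $x_j^*\in\partial f(\bar x+t_jh_j)$. The limits of $\langle x_j^*,h\rangle/t_j$ form Sama's derivative $D_c\langle\partial f,h\rangle(\bar x,0)(h)$.

Sama's necessary condition requires this last set to meet $[0,\infty)$ for every $h\ne0$. His sufficient condition requires it to lie in $(0,\infty)$. The corresponding Peano conditions are $f_P'^\ell(\bar x;h)\ge0$ and $f_P'^\ell(\bar x;h)>0$. At ℓ-stable points both Peano tests are sharper [11, Section 3].

**Definition 1.2.** Let $K$ be a nonempty compact set on which $f$ is constant, and let $d_K$ be the distance from $K$. We call $f$ *ℓ-stable along* $K$ if, for some $M>0$ and all $x$ near $K$,
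$$|f^\ell(x;h)|\le M d_K(x),\quad\forall\,h\in S.\tag{1.1}$$
We call $K$ *nondegenerate* if, for some $c>0$ and all $x$ near $K$,
$$\min_{h\in S}f^\ell(x;h)\le-c\,d_K(x).\tag{1.2}$$

For $K=\{\bar x\}$, condition (1.1) means that $f$ is ℓ-stable at $\bar x$ and $f'_s(\bar x)=0$. Condition (1.2) holds if $0\notin D_c\partial f(\bar x,0)(h)$ for all $h\neq0$, because then $\operatorname{dist}(0,\partial f(x))\ge c|x-\bar x|$ near $\bar x$.

We study the method
$$x_{n+1}=x_n-\gamma_n(\nabla f(x_n)+\xi_n),\qquad \gamma_n=\gamma_1n^{-\alpha},\quad\gamma_1>0,\quad \tfrac12<\alpha<1.\tag{1.3}$$

**Standing assumption.** The vectors $\xi_n$ are i.i.d. and independent of $x_1$. They have mean zero, covariance $\Sigma$, finite moments of all orders, and a density $p$ with $\sqrt p\in W^{1,2}(\mathbb R^d)$.

Every centred nondegenerate Gaussian law is admissible. Since $x_n$ has a density for $n\ge2$, the gradient in (1.3) exists almost surely at these steps. We put $\nabla f=0$ where it does not exist. We denote by $\mathbb E_n$ and $\mathbb P_n$ conditioning on $x_1,\dots,x_n$, by $\mathcal L$ a law, and by $\|\cdot\|_1$ the variation norm. The constant $C$ may change from line to line.

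Avoidance of saddle points of smooth functions goes back to R. Pemantle [13] and to O. Brandière and M. Duflo [4]; see [16] for recent progress. Nonsmooth versions appear in [3, 5, 10]. These results use a linearization of the gradient or an active manifold. The central limit theorems for the iterates [6, 12] and for their averages [15] also linearize the gradient. G. Kersting [9] obtained non-normal limits in dimension one. For exact empirical minimizers, in contrast, an expansion of the values of the limit function is known to suffice [20, Theorem 5.23].

Under (1.1) and (1.2) there need be neither a linearization nor an active manifold, and we assume no definability, weak convexity or chain rule. Our results are Theorems 3.2, 3.3 and 4.1, for scalar $\Sigma$, and Theorem 4.2, for any $\Sigma$. They do not contain the classical theorems, which allow more general noise and, in the case of avoidance, singular Hessians. Examples 3.6 and 4.3 show that some restriction of each kind is necessary here.

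## 2. Diffusion limit

We first show that the noise makes the method depend continuously on the function values, however the gradient oscillates.

**Lemma 2.1.** *Let $u_k$ be Borel functions of $\xi_1,\dots,\xi_{k-1}$ with $|u_k|\le b_k$. Then*
$$\|\mathcal L((\xi_k+u_k)_{k\le m})-\mathcal L((\xi_k)_{k\le m})\|_1\le C\Big(\sum b_k^2\Big)^{1/2}.$$
*Consequently, for $Z=\sum a_k\xi_k$ with constants $a_k>0$,*
$$\|\mathcal L(Z+u)-\mathcal L(Z)\|_1\le C|u|\Big(\sum a_k^2\Big)^{-1/2},\quad\forall\,u\in\mathbb R^d.\tag{2.1}$$

*Proof.* This is the usual Hellinger estimate. Since $\sqrt p\in W^{1,2}$,
$$\int\sqrt{p(z-u)p(z)}\,dz\ge1-C|u|^2 .$$
The original variables can be recovered successively from the shifted ones. Hence the shifted ones have a joint density $p_1=\prod p(z_k-\tilde u_k(z_1,\dots,z_{k-1}))$ with $|\tilde u_k|\le b_k$. Let $p_2=\prod p(z_k)$. Integrating from the last variable, we get $\int\sqrt{p_1p_2}\ge1-C\sum b_k^2$. Now use $\|p_1-p_2\|_1\le2\|\sqrt{p_1}-\sqrt{p_2}\|_{L^2}$. For (2.1), take $u_k=a_ku/\sum a_i^2$. □

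Let $g_\delta$ be the density of $\mathcal N(0,\delta\Sigma)$. We will use the following fact.

**(V)** If probability measures $\pi_j$ converge weakly to a measure $\pi$ with a density, and $\lim_{\varepsilon\downarrow0}\limsup_j\|\pi_j-\pi_j*g_\varepsilon\|_1=0$, then $\|\pi_j-\pi\|_1\to0$.

Indeed, $\|(\pi_j-\pi)*g_\varepsilon\|_1\to0$ by Scheffé's lemma.

Let $U$ be locally Lipschitz with $|\nabla U(y)|\le M(1+|y|)$. For $h,a_k\in(0,1]$ consider the chain
$$Y_{k+1}=Y_k-a_k\big(h\nabla U(Y_k)+\sqrt h\,\xi_{k+1}\big),\qquad Y(t)=Y_{\lfloor t/h\rfloor}.\tag{2.2}$$
For $Y_0=y$, the inequalities of Gronwall and Burkholder give
$$\mathbb E\sup_{t\le T}|Y(t)|^q\le C_{q,T}(1+|y|^q),\quad\forall\,q\ge1.\tag{2.3}$$
We compare (2.2) with the diffusion
$$dX=-\nabla U(X)\,dt+\Sigma^{1/2}dW,\tag{2.4}$$
whose semigroup we denote by $P_t$.

We recall two standard facts. By Girsanov's theorem, the martingale problem for (2.4) has a unique solution, whose law on bounded time intervals is equivalent to that of $X(0)+\Sigma^{1/2}W$; see [19]. If $\Sigma=\sigma^2I$, put
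$$\beta=2/\sigma^2,\qquad d\mu=e^{-\beta U}dy.$$
Then $P_t$ is self-adjoint on $L^2(\mu)$, and its Dirichlet form is the closure of $\beta^{-1}\int|\nabla\varphi|^2d\mu$, $\varphi\in C_c^\infty$; see [7, Section 6.3].

Euler schemes with a fixed measurable drift were studied in [2, 8]. In the next lemma the drifts vary and converge only weakly.

**Lemma 2.2.** *Consider chains $Y^j$ of the form (2.2), with potentials $U_j$ and a common $M$. Suppose that $h\to0$ and that $a_k\to1$ uniformly for bounded $kh$.*

(a) *If $mh\to\delta\in(0,1]$, then, uniformly in $y$ and for bounded $kh$,*
$$\|\mathcal L(Y^j_{k+m}\mid Y^j_k=y)-g_\delta(\cdot-y)\|_1\le C\delta^{1/4}(1+|y|)+o(1).\tag{2.5}$$

(b) *If $U_j\to U$ locally uniformly and $Y^j_0=y_j\to y$, then $Y^j(\cdot)$ converges in law to the solution of (2.4) with $X(0)=y$.*

*Proof.* (a) Put $\Lambda=\delta^{-1/4}$ and replace the drift by zero outside $B(0;\Lambda)$. By (2.3), this changes the next $m$ steps with probability at most $C(1+|y|)/\Lambda$. By Lemma 2.1, removing the remaining drift changes their law by at most $C\Lambda\sqrt{mh}$. The resulting sum of independent vectors converges to $g_\delta$ in variation, by the central limit theorem, (2.1) and (V).

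(b) By (2.3) and Donsker's theorem, the processes are tight and their limits are continuous. Let $X$ be a subsequential limit. By (a) and the lower semicontinuity of the variation norm, $\mathcal L(X(t))$ is within $O(\delta^{1/4})$ of $\mathcal L(X(t-\delta))*g_\delta$. Thus $X(t)$ has a density for every $t>0$.

Fix $\varphi\in C_c^\infty$. The functions $F_j=\langle\nabla U_j,\nabla\varphi\rangle$ are uniformly bounded, have a common compact support, and converge weak* to $F=\langle\nabla U,\nabla\varphi\rangle$. Let $\Psi$ be a bounded continuous functional of the path up to a time $s<t$. By Taylor's formula,
$$\mathbb E\Big[\Psi\Big(\varphi(Y^j(t))-\varphi(Y^j(s))-\int_s^t\big(\tfrac12\operatorname{tr}(\Sigma\nabla^2\varphi)-F_j\big)(Y^j(u))\,du\Big)\Big]\to0 .$$
By (a), replacing $F_j$ with $F_j*g_\delta$ changes this expression by $O(\delta^{1/4})+o(1)$. Since $F_j*g_\delta\to F*g_\delta$ uniformly, we can let $j\to\infty$. We can then let $\delta\downarrow0$, because $F*g_\delta\to F$ boundedly almost everywhere and $X(u)$ has a density. So $X$ solves the martingale problem for (2.4). □

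Taking $U_j=U$, we see that (2.5), without the term $o(1)$, also holds for the transition law of (2.4) at time $\delta$.

The next lemma takes the place of the descent inequality for smooth functions. It uses the familiar principle that a non-amenable space has a spectral gap.

**Lemma 2.3.** *Let $\Sigma=\sigma^2I$ and $M,c>0$. There is $T\ge1$ with the following property. If $U$ is $M$-Lipschitz, $U(0)=0$ and*
$$\min_{B(y;r)}U\le U(y)-cr,\quad\forall\,y\in\mathbb R^d,\ \forall\,r>0,\tag{2.6}$$
*then the solution of (2.4) with $X(0)=0$ satisfies $\mathbb E\,U(X(T))\le-2$.*

*Proof.* All constants below are independent of $U$.

*Step 1.* Let $\omega$ be the volume of the unit ball and let $\varphi\in C_c^\infty$. By (2.6), the ball $B(y;r+1)$ contains a unit ball on which $U\le U(y)-cr+M$. We average the inequality $\varphi(y)^2\le2\varphi(z)^2+2|\varphi(z)-\varphi(y)|^2$ over that ball and obtain
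$$\varphi(y)^2e^{-\beta U(y)}\le\frac2\omega e^{-\beta(cr-M)}\int_{B(y;r+1)}\varphi^2d\mu+\frac2\omega e^{-\beta U(y)}\int_{B(0;r+1)}|\varphi(y+z)-\varphi(y)|^2dz .$$
Now integrate in $y$. In the last term use $|\varphi(y+z)-\varphi(y)|^2\le|z|^2\int_0^1|\nabla\varphi(y+sz)|^2ds$ and the Lipschitz property of $U$. This gives
$$\int\varphi^2d\mu\le2(r+1)^de^{-\beta(cr-M)}\int\varphi^2d\mu+C_r\int|\nabla\varphi|^2d\mu .$$
For large $r$ the first coefficient is at most $1/2$. Hence the norm of $P_t$ on $L^2(\mu)$ is at most $e^{-\lambda t}$ for some $\lambda>0$.

*Step 2.* Put $a=\lambda/\beta$ and $A=\{y\in B(0;2MT);\ U(y)\ge-aT\}$. Then $\mu(A)\le CT^de^{\lambda T}$. By (2.5), Step 1 and the Cauchy–Schwarz inequality,
$$\mathbb P(X(T)\in A)\le C\delta^{1/4}+\int g_\delta\,P_{T-\delta}1_A\,dy\le C\delta^{1/4}+C_\delta T^{d/2}e^{-\lambda T/2}.$$
Moreover, $|X(T)|\le MT+\sigma|W(T)|$. Therefore $\varepsilon_T:=\mathbb P(U(X(T))\ge-aT)$ tends to zero as $T\to\infty$, uniformly in $U$. It remains to note that
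$$\mathbb E\,U(X(T))\le-aT(1-\varepsilon_T)+CT\sqrt{\varepsilon_T}.\qquad\square$$

## 3. Optimization results

From now on (1.1) holds and $f=0$ on $K$. In the proofs we take $\bar x=0$ when $K=\{\bar x\}$.

We also replace $f$ by $\chi f+(1-\chi)d_K^2$, where $\chi$ is a smooth cut-off supported close to $K$ and equal to $1$ near $K$. After enlarging $M$, we have
$$|\nabla f|\le Md_K,\qquad|f|\le Md_K^2\qquad\text{on }\mathbb R^d .$$
This modification does not affect our assertions. On the event that the iterates stay close to $K$ after time $N$, they agree with the modified method restarted from $x_N$. Our proofs allow any starting time, and the limit laws will be proved on arbitrary subevents. If $p>0$, then $x_N$ has a positive density, so assertions about positive probability of convergence transfer as well.

Given $n$, $z$ and $\rho$ with $\max\{d_K(z),\sqrt{\gamma_n}\}\le\rho\le1$, put
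$$U(y)=\frac{f(z+\gamma_ny/\rho)-f(z)}{\gamma_n},\qquad Y_k=\frac{\rho}{\gamma_n}(x_{n+k}-z).\tag{3.1}$$
Then $|\nabla U(y)|\le M(1+|y|)$, and (2.2) holds with $h=\rho^2$ and $a_k=\gamma_{n+k}/\gamma_n$. Since $1/\gamma_n=o(n)$, we have $a_k\to1$ as $n\to\infty$, uniformly for bounded $kh$.

Condition (1.2) implies, for balls close to $K$, that
$$\min_{B(x;r)}f\le f(x)-cr\min_{B(x;r)}d_K .\tag{3.2}$$
Indeed, if $0<b<c\min_{B(x;r)}d_K$, then $f+b|\cdot-x|$ cannot attain its minimum over the ball at an interior point.

**Proposition 3.1.** *Assume (1.1), (1.2) and $\Sigma=\sigma^2I$, and take $T$ from Lemma 2.3. There are $R\ge\sqrt T$, $r_0\in(0,1)$ and $C_0$ such that the following holds for all large $n$. Let $d_K(x_n)\le r_0$, and put*
$$\rho=\max\{d_K(x_n),R\sqrt{\gamma_n}\},\qquad m=\lfloor T/\rho^2\rfloor .$$
*Then*
$$\mathbb E_n|f(x_{n+k})-f(x_n)|^2\le C_0\gamma_n^2,\quad\forall\,k\le m,\tag{3.3}$$
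$$\mathbb E_nf(x_{n+m})\le f(x_n)-\gamma_n\quad\text{if }d_K(x_n)\ge R\sqrt{\gamma_n}.\tag{3.4}$$

*Proof.* Use (3.1) with $z=x_n$. Then (3.3) follows from (2.3).

Suppose that (3.4) fails for every choice of the constants. Then there are $n_j\to\infty$ and starting points $z_j$ such that $\rho_j=d_K(z_j)\to0$, $\rho_j^2/\gamma_{n_j}\to\infty$ and $\mathbb E\,U_j(Y^j(T))>-1$. We may assume that $U_j\to U$ locally uniformly. We have
$$d_K(z_j+\gamma_{n_j}y/\rho_j)/\rho_j\to1$$
locally uniformly in $y$. So $U$ is $M$-Lipschitz and, by (3.2), satisfies (2.6). Lemma 2.2 and (2.3) give $\mathbb E\,U(X(T))\ge-1$, which contradicts Lemma 2.3. □

We call the steps from $n$ to $n+m$ a *block*. It is *outer* if $d_K(x_n)\ge R\sqrt{\gamma_n}$, and *inner* otherwise. Starting at any large time, we form successive blocks as long as $d_K\le r_0$ at their starting points. The length of a block is known at its start, and $m\gamma_n\le1$.

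Put $u_n=f(x_n)/\gamma_n$. Since $1/\gamma_{k+1}-1/\gamma_k\to0$ and $m|f(x_n)|\le MT$, we obtain for large $n$
$$\mathbb E_n|u_{n+k}-u_n|^2\le C\quad(k\le m),\qquad \mathbb E_nu_{n+m}\le u_n-\tfrac12\quad\text{for outer blocks}.\tag{3.5}$$
By the strong law for martingales, almost surely:

**(O)** If the blocks continue forever and are eventually all outer, then $u_n\to-\infty$ along their starting times.

**Theorem 3.2.** *Let $\Sigma=\sigma^2I$, and let $f$ be ℓ-stable along a nondegenerate compact set $K$. If $K$ contains no local minimizer of $f$, then $\mathbb P(d_K(x_n)\to0)=0$.*

*Proof.* *Step 1.* We show that, for some $c_1>0$ and all small $r$,
$$\min_{B(z;r)}f\le-c_1r^2,\quad\forall\,z\in K.\tag{3.6}$$
Put $\psi=-\sqrt{\max\{-f,0\}}$ and $c_2=c/(4\sqrt M)$. Near $K$, at points where $f<0$, we have $\min_{h\in S}\psi^\ell(x;h)\le-2c_2$.

Choose $z'\in B(z;r/2)$ with $f(z')<0$. A minimizer $y$ of $\psi+c_2|\cdot-z'|$ over $B(z';r/2)$ satisfies $f(y)<0$, so it lies on the boundary of that ball. Hence $\psi(y)\le-c_2r/2$, which proves (3.6).

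*Step 2.* Put $b=\max\{C_0,MR^2\}$. We claim that there is $\varepsilon\in(0,1)$ such that, for large $n$,
$$\mathbb P_n\big(u_{n+\lfloor1/\gamma_n\rfloor}\le-2b\big)\ge\varepsilon\quad\text{if }d_K(x_n)\le R\sqrt{\gamma_n}.$$
Otherwise these probabilities tend to zero along a sequence of times and starting points. Apply (3.1) with $\rho=\sqrt{\gamma_n}$ and with $z$ a nearest point of $K$. Along a subsequence, the potentials converge to some $U$ and the rescaled starting points converge. By (3.6), the open set $\{U<-2b\}$ is nonempty. The diffusion lies in it at time $1$ with positive probability, which contradicts Lemma 2.2.

*Step 3.* Fix a large $N$ and put
$$E_N=\{d_K(x_n)\le r_0\text{ for all }n\ge N,\ d_K(x_n)\to0\}.$$
We show that $\mathbb P_n(E_N)\le1/2$ if $n\ge N$ and $u_n\le-2b$.

Put $a=b\gamma_n$ and $\Phi(s)=a/\max\{a,s\}$. Then
$$\Phi(s+t)\le\Phi(s)+\frac{t^2-at}{s^2},\quad\forall\,s\ge a,\ \forall\,t\in\mathbb R .\tag{3.7}$$
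For $s+t\ge a$ this follows from $\frac a{s+t}=\frac as-\frac{at}{s^2}+\frac{at^2}{s^2(s+t)}$. For smaller $t$, note that the right-hand side of (3.7) equals $1$ at $t=a-s$ and is decreasing on $(-\infty,0]$.

Form blocks from time $n$. A block starting at a time $\nu$ with $-f(x_\nu)\ge a$ is outer, because $b\ge MR^2$. The increment $t$ of $-f$ over it satisfies
$$\mathbb E_\nu t^2\le C_0\gamma_\nu^2\le a\,\mathbb E_\nu t .$$
By (3.7), $\Phi(-f(x_\nu))$ is a supermartingale along the block times, stopped when $-f<a$ or $d_K>r_0$. Its initial value is at most $1/2$, and on $E_N$ it reaches $1$. The claim follows.

*Step 4.* Form blocks from any $n\ge N$. By (O), almost surely there is a block time at which $d_K>r_0$, or the block is inner, or $u\le-2b$. Steps 2 and 3 therefore give $\mathbb P_n(E_N)\le1-\varepsilon/2$ for all $n\ge N$. By Lévy's zero–one law, $\mathbb P(E_N)=0$. A union over $N$ completes the proof. □

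**Theorem 3.3.** *Let $\Sigma=\sigma^2I$ and $p>0$. Let $f$ be ℓ-stable at $\bar x$ with $f'_s(\bar x)=0$, and let $\{\bar x\}$ be nondegenerate. The following are equivalent:*

(i) $\mathbb P(x_n\to\bar x)>0$;

(ii) $f_P'^\ell(\bar x;h)\ge0$ *for all* $h\in S$;

(iii) $f_P'^\ell(\bar x;h)>0$ *for all* $h\in S$;

(iv) $\bar x$ *is a local minimizer of* $f$.

*Proof.* Theorem 3.2 gives (i)⇒(iv), and (iii)⇒(ii) is trivial.

If (iv) fails, then (3.6) gives $r_j\downarrow0$ and $h_j\to h$ in $B(0;1)$ with $f(r_jh_j)\le-c_1r_j^2$. By (1.1), $f(r_jh)-f(r_jh_j)=o(r_j^2)$. So (ii) fails.

Assume (iv). By (3.2) with $r=|x|/2$, we have $f(x)\ge c|x|^2/4$ near $0$, which gives (iii). It remains to prove (i). We choose the cut-off so that
$$f(x)\ge c_3|x|^2\quad\text{on }\mathbb R^d\tag{3.8}$$
for some $c_3>0$.

On an inner block starting at a large time $n$, we have $\sum\gamma_k^2\ge T\gamma_n/(8R^2)$. By (3.3) and (3.4), the expected increment of $f$ over any block is therefore at most $C\sum\gamma_k^2$, the sum being taken over that block. Thus
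$$f(x_\nu)+C\sum_{k\ge\nu}\gamma_k^2$$
is a nonnegative supermartingale along the block times. If $N$ is large and $|x_N|$ is small, then by (3.8) the blocks formed from $N$ continue forever with conditional probability at least $1/2$.

On this event $f(x_\nu)$ converges, and by (O) infinitely many blocks are inner. Hence $x_\nu\to0$. Within a block, Gronwall's inequality gives
$$|x_k|\le e^M\Big(|x_\nu|+\sup_{l\ge\nu}\Big|\sum_{i=\nu}^l\gamma_i\xi_i\Big|\Big).$$
Since $\sum\gamma_i\xi_i$ converges almost surely, $x_n\to0$ on this event. □

Sama's conditions cannot replace (ii) and (iii).

**Example 3.4.** In polar coordinates on $\mathbb R^2$, let
$$f=r^2(a+\sin(\theta+5\log r)),\qquad a=\pm2.$$
Condition (1.1) holds at $0$. Since $r\partial_rf-5\partial_\theta f=2f$ and $|f|\ge r^2$, so does (1.2).

Along every ray, $\partial_rf/r$ oscillates between $2a-\sqrt{29}<0$ and $2a+\sqrt{29}>0$. So for both values of $a$, Sama's necessary condition holds and his sufficient condition fails. By Theorem 3.3, with standard Gaussian noise the origin is a limit with positive probability for $a=2$ and with probability zero for $a=-2$.

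The next two examples, also with standard Gaussian noise, show that both (1.1) and (1.2) are needed.

**Example 3.5.** Let $0<\varepsilon<1$ and choose $d$ with $\alpha\varepsilon(d-1)>2$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\zeta(s)=(1-s^2)_+^3$. Put
$$f(x)=\tfrac12|x|^2-t^2\zeta(|y|/t^{1+\varepsilon})\quad\text{for }t>0,\qquad f(x)=\tfrac12|x|^2\quad\text{for }t\le0 .$$
Then $f\in C^1$, $|\nabla f(x)|\le C|x|^{1-\varepsilon}$ near $0$, and $f(t,0)=-t^2/2$ for $t>0$.

In the cusp $s=|y|/t^{1+\varepsilon}\le1$ we have
$$\partial_tf=t\big(1-2\zeta(s)+(1+\varepsilon)s\zeta'(s)\big),\qquad|\nabla_yf|\ge t^{1-\varepsilon}|\zeta'(s)| .$$
Since $\zeta'$ vanishes only where $\zeta\in\{0,1\}$, condition (1.2) holds.

The iterates for $|x|^2/2$, started at $0$, are isotropic Gaussian vectors with variance $O(\gamma_n)$. They lie in the cusp with probability $O(\gamma_n^{\varepsilon(d-1)/2})$, which is summable. So they tend to $0$ and eventually avoid the cusp. Since both methods have positive densities at every time $N\ge2$, the iterates for $f$ also tend to $0$ with positive probability.

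Thus Theorem 3.2 fails in high dimension if $d_K$ in (1.1) is replaced by $d_K^{1-\varepsilon}$.

**Example 3.6.** This is a version of Pemantle's touchpoints [14]. Take $0<b<\alpha-\frac12$ and an integer $k$ with $\alpha+b(k-2)>1$. On $\mathbb R$ let $f(x)=x_+^k/k-x_-^2$. This function is ℓ-stable at $0$ and violates (ii).

Put $t_n=\sum_{i\ge n}\gamma_i\xi_i$. For large $N$, with positive probability we have $3N^{-b}\le x_N\le1/8$ and $|t_n|\le n^{-b}$ for all $n\ge N$. The numbers $y_n=x_n-t_n$ satisfy $y_{n+1}=y_n-\gamma_nf'(x_n)$. On the above event, induction gives
$$y_n\ge2n^{-b},\qquad y_n-\gamma_n(2y_n)^{k-1}\le y_{n+1}\le y_n-\gamma_n(y_n/2)^{k-1}.$$
Hence $x_n\to0$ with positive probability.

## 4. Limit laws

We now describe the fluctuations around a minimizer.

**Theorem 4.1.** *Let the hypotheses and the equivalent conditions of Theorem 3.3 hold. For a small fixed $r>0$, let $\mu_n$ be the probability measure on $B(\bar x;r)$ with density proportional to $\exp(-2f(x)/(\sigma^2\gamma_n))$. Then*
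$$\|\mathcal L(x_n\mid x_k\to\bar x)-\mu_n\|_1\to0 .\tag{4.1}$$
*Conditionally on $x_k\to\bar x$, the vectors $(x_n-\bar x)/\sqrt{\gamma_n}$ converge in law if and only if $f''_P(\bar x;h)$ exists for every $h$. The limit then has density proportional to*
$$\exp\big(-f''_P(\bar x;h)/\sigma^2\big).$$
*It is normal if and only if $f_P''(\bar x;\cdot)$ is a quadratic form.*

*Proof.* *Step 1.* We prove that, for large $N$,
$$\limsup_{n\to\infty}\mathbb E[u_n1_{E_N}]<\infty .\tag{4.2}$$
Put $t(k)=\sum_{i<k}\gamma_i$. For a block starting at $\nu$, let $\Delta=t(\nu+m)-t(\nu)$. Then $\Delta\le1$ and $\Delta u_\nu\le MT$. For an inner block, also $\Delta\ge T/(4R^2)$ and $u_\nu\le MR^2$.

Take $\kappa=\min\{1,1/(4MT)\}$. For both kinds of blocks, (3.5) gives
$$\mathbb E_\nu[e^{\kappa\Delta}u_{\nu+m}]\le u_\nu+C\Delta .$$
We may assume $|x_N|\le r_0$. Let $\tau$ be the first block time at which either $|x_\tau|>r_0$ or the block starting there ends after $n$. Summation gives
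$$\mathbb E[e^{\kappa t(\tau)}u_\tau]\le C_N+Ce^{\kappa t(n)} .$$
On the event $\{|x_\tau|\le r_0\}$, which contains $E_N$, we have $t(\tau)\ge t(n)-1$ and $\mathbb E_\tau u_n\le u_\tau+C$. Since $u\ge0$, this proves (4.2).

By (3.8), the vectors $y_n=x_n/\sqrt{\gamma_n}$ are tight conditionally on any event $E\subset\{x_k\to0\}$ of positive probability. Fix such an event.

*Step 2.* Every subsequence of $U_n(y)=f(\sqrt{\gamma_n}y)/\gamma_n$ has a further subsequence that converges locally uniformly. We work along one of these, with limit $U$. By (3.8), $e^{-\beta U}dy$ can be normalized to a probability measure $\mu$. The rescaled measures $\mu_n$ converge to $\mu$ in variation, by dominated convergence.

Let $\varphi$ be bounded and continuous. Only constants have zero Dirichlet energy, so $P_t\varphi\to\int\varphi\,d\mu$ in $L^2(\mu)$ as $t\to\infty$. By (2.5),
$$|P_{t+\delta}\varphi(y)-(P_t\varphi*g_\delta)(y)|\le C\delta^{1/4}(1+|y|).$$
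Hence the convergence is also locally uniform.

Fix $t>0$ and put $n'=n-\lfloor t/\gamma_n\rfloor$. Apply (3.1) at time $n'$ with $z=0$ and $\rho=\gamma_{n'}/\sqrt{\gamma_n}$. The resulting potential is $U_n$. By Lemma 2.2,
$$\mathbb E[\varphi(y_n)\mid x_{n'}=\sqrt{\gamma_n}\,y]\to P_t\varphi(y)$$
locally uniformly in $y$. Also $\mathbb P_{n'}(E)\to1_E$ in $L^1$. Using Step 1 and then letting $t\to\infty$, we find that $\mathcal L(y_n\mid E)\to\mu$ weakly.

Now use the same rescaling with $t=\delta\le1$. By (2.5), for every $\Lambda>0$ the law $\mathcal L(y_n\mid E)$ is within
$$C\delta^{1/4}(1+\Lambda)+2\,\mathbb P(|x_{n'}|>\Lambda\sqrt{\gamma_n}\mid E)+o(1)$$
of a probability measure convolved with $g_\delta$. By Step 1, (V) applies. So the convergence holds in variation, and (4.1) follows.

*Step 3.* Since $U(0)=0$, the measure $\mu$ determines $U$. Thus $y_n$ converges in law if and only if $U_n$ converges. The functions $U_n$ are equi-Lipschitz on bounded sets and $\gamma_{n+1}/\gamma_n\to1$. Hence $U_n$ converges if and only if $f''_P(0;\cdot)$ exists, and then $U=\frac12f''_P(0;\cdot)$. The last assertion follows because this function is positively homogeneous of degree two. □

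Finally, we consider the averages $\hat x_n=\frac1n\sum_{k\le n}x_k$. B. Polyak and A. Juditsky [15] assume an expansion $\nabla f(\bar x+h)=Hh+O(|h|^{1+\eta})$. We need only its integrated form. Here the covariance is arbitrary and (1.2) is not assumed.

**Theorem 4.2.** *Let $p>0$ and let $f$ be ℓ-stable at $\bar x$. Suppose that*
$$f(\bar x+h)=f(\bar x)+\tfrac12\langle Hh,h\rangle+O(|h|^{2+\eta}),$$
*where $H$ is symmetric positive definite, $0<\eta\le1$ and $\alpha(1+\eta)>1$. Then the event*
$$G=\Big\{x_n\to\bar x,\ \liminf_{n\to\infty}|x_n-\bar x|/\sqrt{\gamma_n}<\infty\Big\}$$
*has positive probability, and conditionally on $G$,*
$$\sqrt n\,(\hat x_n-\bar x)\to\mathcal N(0,H^{-1}\Sigma H^{-1})\quad\text{in law}.$$
*If, in addition, Sama's sufficient condition or the hypotheses of Theorem 4.1 hold, then $G=\{x_n\to\bar x\}$ almost surely.*

*Proof.* Put $w(x)=f(x)-\frac12\langle Hx,x\rangle$. Choose $\kappa\in(0,\eta/12)$ with
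$$\alpha\big(\tfrac{1+\eta}2-5\kappa\big)>\tfrac12 .\tag{4.3}$$

*Step 1.* Fix a large $n$. Write $\gamma=\gamma_n$, $m=\lfloor1/\gamma\rfloor$ and $\Lambda=\gamma^{-\kappa}$. For deterministic matrices $A_k$ of norm at most $1$, put
$$D=\sqrt\gamma\sum_{k=0}^{m-1}A_k\nabla w(x_{n+k}).$$
We claim that, if $|x_n|\le\sqrt{\gamma\Lambda}$, then
$$|\mathbb E_nD|\le C\gamma^{\eta/2-5\kappa},\qquad\mathbb E_n|D|^2\le C\gamma^{\eta/2-6\kappa}.\tag{4.4}$$

Consider the chain $Y_k=x_{n+k}/\sqrt\gamma$. Replace its drift by zero outside $B(0;\Lambda)$, and denote the truncated gradient by $b$. Multiply $w(\sqrt\gamma y)/\gamma$ by a standard cut-off equal to $1$ near $B(0;\Lambda)$ and supported in $B(0;2\Lambda)$. Denote the product by $v$, and put $e=\nabla v$. Then
$$|v|\le C\gamma^{\eta/2}\Lambda^3,\qquad|b|+|e|\le C\Lambda .$$
By (2.3), the chain leaves $B(0;\Lambda)$ within $m$ steps with probability $O(\Lambda^{-q})$ for every $q$. So $D$ differs by $O(\gamma)$ in $L^2$ from $\gamma\sum A_ke(Y_k)$, computed for the truncated chain. It suffices to estimate this sum.

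For $k<l\le m$ put
$$Q_{k,l}\varphi(y)=\mathbb E\,\varphi\Big(y-\sqrt\gamma\sum_{i=k}^{l-1}a_i\xi_{n+i}\Big),\qquad a_i=\gamma_{n+i}/\gamma\in[\tfrac12,1].$$
By (2.1), $\operatorname{Lip}(Q_{k,l}\varphi)\le C((l-k)\gamma)^{-1/2}\sup|\varphi|$. We use the identity $Q_{k,l}e=\nabla Q_{k,l}v$ and, when $l-k\ge2$, split the sum into two halves. This gives
$$|Q_{k,l}e|\le\frac{C\gamma^{\eta/2}\Lambda^3}{\sqrt{(l-k)\gamma}},\qquad \operatorname{Lip}(Q_{k,l}e)\le\frac{C\gamma^{\eta/2}\Lambda^3}{(l-k)\gamma}\quad(l-k\ge2).$$
Also $\operatorname{Lip}(Q_{l-1,l}e)\le C\Lambda/\sqrt\gamma$. By telescoping,
$$\mathbb E_{n+k}e(Y_l)=Q_{k,l}e(Y_k)+\sum_{i=k}^{l-1}\mathbb E_{n+k}\big[Q_{i,l}e(Y_i-a_i\gamma b(Y_i))-Q_{i,l}e(Y_i)\big].$$
The last sum has norm at most $C\sqrt\gamma\Lambda^2+C\gamma^{\eta/2}\Lambda^4\log m$. Hence
$$|\mathbb E_{n+k}e(Y_l)|\le C\gamma^{\eta/2}\Lambda^5((l-k)\gamma)^{-1/2}.$$
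Since $\gamma\sum_{j=1}^m(j\gamma)^{-1/2}\le2$, summation gives the first estimate in (4.4). Expanding the square and conditioning on the earlier index gives $\mathbb E_n|D|^2\le C(\gamma\Lambda^2+\gamma^{\eta/2}\Lambda^6)$, which proves the second.

*Step 2.* For large $N$ put
$$n_0=N,\qquad n_{i+1}=n_i+\lfloor1/\gamma_{n_i}\rfloor,\qquad z_i=x_{n_i}/\sqrt{\gamma_{n_i}} .$$
Let $\tau$ be the first $i$ with $|z_i|>\gamma_{n_i}^{-\kappa/2}$. Solving the recursion
$$x_{k+1}=(I-\gamma_kH)x_k-\gamma_k\xi_k-\gamma_k\nabla w(x_k)$$
from $n_i$ to $n_{i+1}$, we get $|z_{i+1}|\le\theta_0|z_i|+2|Z|+2|D|$. Here $\theta_0<1$, the noise sum $Z$ has bounded moments, and $D$ is as in Step 1.

Let $q=4/\kappa$. On $\{\tau>i\}$, the conditional $L^2$ norm of $D$ is $o(1)$ by (4.4). Its conditional $L^{2q}$ norm is at most $C(1+|z_i|)$ by (2.3). By interpolation, its conditional $L^q$ norm is $o(1)(1+|z_i|)$. Therefore, for some $\theta<1$,
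$$\mathbb E_{n_i}|z_{i+1}|^q\le\theta|z_i|^q+C\quad\text{on }\{\tau>i\}.$$
It follows that $\mathbb E_N[|z_i|^q1_{\{\tau\ge i\}}]\le C+|z_0|^q$. By Markov's inequality,
$$\mathbb P_N(\tau<\infty)\le(C+|z_0|^q)\sum_{k\ge N}\gamma_k^2 .\tag{4.5}$$

For $L\in\mathbb N$ put $G_{N,L}=\{|z_0|\le L,\ \tau=\infty\}$. Using (2.3) between the times $n_i$, we obtain
$$\mathbb E[|x_k|^41_{G_{N,L}}]\le C_L\gamma_k^2,\quad\forall\,k\ge N.\tag{4.6}$$
By summation and Fatou's lemma, $G_{N,L}\subset G$ almost surely. So $\mathbb P(G)>0$ by (4.5).

Conversely, apply (4.5) at the first time $N$, after an arbitrarily large given time, at which $|x_N|\le L\sqrt{\gamma_N}$. This shows that the countably many events $G_{N,L}$ cover $G$ up to a null set.

*Step 3.* As in [15], we write
$$H\sum_{k=N}^nx_k=\sum_{k=N}^n\frac{x_k-x_{k+1}}{\gamma_k}-\sum_{k=N}^n\xi_k-\sum_{k=N}^n\nabla w(x_k).$$
By partial summation and (4.6), the first sum on the right is $O(n^{\alpha/2})=o(\sqrt n)$ in $L^1(G_{N,L})$.

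On $G_{N,L}$, the last sum equals $\sum_{n_i\le n}1_{\{\tau>i\}}\gamma_{n_i}^{-1/2}D_i$, where each $D_i$ is as in Step 1 with $A_k\in\{0,I\}$. By (4.4) and (4.3), the norms of the conditional means of these terms add up to at most
$$C\sum_{k\le2n}\gamma_k^{(1+\eta)/2-5\kappa}=o(\sqrt n).$$
The remaining martingale has second moment at most $C\sum_{k\le2n}\gamma_k^{\eta/2-6\kappa}=o(n)$.

Thus $\sqrt n\,\hat x_n+H^{-1}n^{-1/2}\sum_{k\le n}\xi_k\to0$ in probability on every $G_{N,L}$, and hence on $G$. The central limit theorem for i.i.d. vectors remains valid conditionally on any event of positive probability [17]. This gives the asserted law.

*Step 4.* By compactness, Sama's sufficient condition implies $\langle\nabla f(x),x\rangle\ge c|x|^2$ on some ball $B(0;r_0)$. For large $N$, the numbers
$$s_n=\mathbb E\big[|x_n|^21_{\{|x_k|\le r_0,\ N\le k\le n\}}\big]$$
then satisfy $s_{n+1}\le(1-c\gamma_n)s_n+C\gamma_n^2$. Hence $s_n=O(\gamma_n)$. Under the hypotheses of Theorem 4.1 we have (4.2) instead. In both cases Fatou's lemma gives the last assertion. □

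For instance, Theorem 4.2 applies to $f(x)=x^2/2+x^3\sin(2/x)$, $f(0)=0$. Sama's sufficient condition fails for this function, and other local minimizers accumulate at $0$. On $G$, the averages nevertheless have the same limit law as for $x^2/2$.

Our last example shows that the assumption of a density cannot be omitted.

**Example 4.3.** Let $d=1$, $x_1=1$ and $\xi_n=\pm1$ with equal probabilities. The method for the function $x^2$ can reach only countably many points. Cover the nonzero ones by an open set $O$ such that $O\cap[-r,r]$ has measure at most $r^2$ for every $r>0$. Put
$$f(x)=\int_0^xt\,(1+1_O(t))\,dt .$$
Then (1.1), (1.2) and Sama's sufficient condition hold at $0$, and $f(x)=x^2/2+O(|x|^3)$. But the iterates for $f$ are exactly those for $x^2$. The asymptotic variance of $\sqrt n\,\hat x_n$ is therefore $1/4$, whereas the formula of Theorem 4.2 would give $1$.
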